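# Universality of facets in unconstrained integer quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the closed convex hull of the points $(x,xx^T)$ with $x$ integral. We show that every non-zero rational valid inequality arises from a facet in more variables by fixing the new variables at zero. For $m\ge2$ variables and integer coefficients bounded by $H$, the number of variables needed in the worst case is, up to a constant factor, the least $n\ge m$ with $n^2\log n\ge m^2\log H$. The same holds for the Boolean quadric polytope. It follows that the largest facet coefficient is $n^{\Theta(n^2)}$ in both settings, and that every $m$-dimensional lattice Delaunay polytope is affinely equivalent to a face of a perfect one of dimension $O(m^2)$. For non-negative integer variables, universality fails. There we give an explicit criterion for lifting to a facet, for rational inequalities whose quadratic part is strictly copositive.

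**Keywords** Integer quadratic programming · Polyhedral combinatorics · Lifting · Boolean quadric polytope · Delaunay polytopes

**Mathematics Subject Classification** 90C10 · 90C20 · 90C57 · 52C07

## 1 Introduction

An unconstrained integer quadratic program asks for

$$\min\{c^Tx+x^TQx:\ x\in \mathcal D^n\},$$

where $\mathcal D$ is $\mathbb Z$, $\mathbb Z_+$ or $\{0,1\}$. If each product $x_ix_j$ is treated as a variable in its own right, the task is to minimise a linear function over the closed convex hull of the points $(x,xx^T)$. For $\mathbb Z$ and $\mathbb Z_+$, one obtains the sets $\mathrm{MIQ}_{n,0}$ and $\mathrm{MIQ}^+_{n,0}$ of Burer and Letchford [5]. For $\{0,1\}$, after deleting the squares, one obtains the Boolean quadric polytope $\mathrm{BQP}_n$.

One studies the facets of such sets in the hope that they have a structure which arbitrary valid inequalities lack. Small cases encourage this hope. Up to symmetry, $\mathrm{MIQ}_{n,0}$ has one facet for $n\le5$, two for $n=6$ and four for $n=7$ [11,18].

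We ask what a facet can look like on a subset of its variables. Say that an inequality *lifts to a facet* if it is obtained from a facet-inducing inequality by fixing some variables at zero. Our results are as follows.

- Every non-zero valid inequality for $\mathrm{BQP}_m$ or $\mathrm{MIQ}_{m,0}$, with integer coefficients bounded by $H$, lifts to a facet in $O(\sigma)$ variables (Theorems 2 and 3). Here $\sigma$ is the least integer $\sigma\ge\max\{m,2\}$ with $\sigma^2\log\sigma\ge m^2\log H$. Thus $O(m)$ variables suffice when $H$ is polynomial in $m$. The bound is optimal up to a constant factor for all $m,H\ge2$ (Theorem 5).
- The largest coefficient needed in a facet of $\mathrm{BQP}_n$ is $n^{\Theta(n^2)}$. The same holds for $\mathrm{MIQ}_{n,0}$, even if each facet is written in its most favourable lattice basis (Theorem 6).
- Every $m$-dimensional lattice Delaunay polytope is affinely equivalent to a face of a perfect Delaunay polytope of dimension $O(m^2)$ (Theorem 7).
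- A rational valid inequality for $\mathrm{MIQ}^+_{m,0}$ with strictly copositive quadratic part lifts to a facet exactly when each pair of its variables passes an explicit test (Theorem 4).

Two difficulties have to be overcome. The first is to store of the order of $n^2\log n$ freely chosen bits in a facet with $n$ variables. We do this by making the tight points verify a computation held in the coefficients. The second is that ordinary lifting gives little control over the points and rays that become tight when a variable is unbounded. We regain control by gluing on small lattices, each of which imposes one prescribed equation.

Section 2 surveys earlier work, and Sect. 3 sets up the basic tools. We then treat binary variables (Sect. 4), free integer variables (Sect. 5), and non-negative or continuous variables (Sect. 6). Section 7 proves optimality and draws the consequences. Section 8 lists some open problems.

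## 2 Literature review

Three strands of earlier work are relevant: the convex sets themselves, Delaunay polytopes, and universality theorems.

### 2.1 The convex sets

Padberg [16] began the polyhedral study of $\mathrm{BQP}_n$, which is linearly equivalent to a cut polytope. Boros and Hammer [4] identified its facets with extremal non-negative quadratic functions. Many families of facets are collected in [8].

Burer and Letchford [5] determined the extreme points and rays of $\mathrm{MIQ}_{n,0}$, $\mathrm{MIQ}^+_{n,0}$ and their mixed-integer versions. They derived facets from split disjunctions, from 'non-standard' splits, and from facets of $\mathrm{BQP}_n$. A six-dimensional example led them to suspect a link with Delaunay polytopes.

### 2.2 Perfect Delaunay polytopes

A *Delaunay polytope* is the convex hull, assumed full-dimensional, of the lattice points on an ellipsoid that has no lattice point inside. It is *perfect* if its vertices lie on only one quadric. Erdahl [12] related perfect polytopes to the extreme rays of the cone of quadratics that are non-negative on $\mathbb Z^n$. Wei et al. [18] showed that these polytopes, and the cylinders over them, correspond to the facets of $\mathrm{MIQ}_{n,0}$.

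Perfect Delaunay polytopes are classified up to dimension seven [11], and several highly symmetric infinite families are known [9,13]. We borrow two ideas from this work. Placing different Delaunay cells in parallel layers, as in [10], is a precursor of Lemma 2. The pairing of a cross-polytope with a half-cube, used in [9], underlies Lemma 6.

### 2.3 Universality and large coefficients

Billera and Sarangarajan [3] and De Loera and Onn [7] proved universality theorems for travelling salesman and transportation polytopes. Those theorems represent arbitrary feasible sets, as does Proposition 7 of [5]. Ours prescribe the coefficients of a facet instead.

Alon and Vũ [1], building on Håstad [14], constructed very ill-conditioned 0–1 matrices. These yield specially designed 0–1 polytopes of dimension $d$ with facet coefficients $d^{\Omega(d)}$ (see [19]). Our use of Hadamard matrices follows their lead. We know of no earlier bound of this order for $\mathrm{BQP}_n$.

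## 3 Definitions and basic tools

It will be convenient to work with polynomials rather than with their linearisations.

### 3.1 Definitions

A *quadratic* is a real polynomial $f$ of degree at most two. Its homogeneous part of degree two is $Q_f$, and its *height* is the largest absolute value of a coefficient. Binary variables are never squared. We write $\psi(t)=t(t-1)$.

A quadratic is *valid* on a domain if it is non-negative there. Its set of zeros in the domain is $Z(f)$, and a difference of two zeros is a *chord*. The space of quadratics vanishing on $Z(f)$ is $V(f)$.

A non-zero valid $f$ is *perfect* if $V(f)=\mathbb Rf$. A perfect quadratic induces a facet, because the points $(x,xx^T)$ with $x\in Z(f)$ then span a hyperplane. The converse holds for $\mathrm{BQP}_n$, and also for $\mathrm{MIQ}_{n,0}$ [18]. We say that $q(x)$ *lifts to* $f(x,w)$ if $f(x,0)$ is a positive multiple of $q(x)$.

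For $m\ge1$ and $H\ge2$, let $\sigma=\sigma(m,H)$ be as in the introduction. All implied constants are absolute. We often use the following two consequences of the definition:

- $m^2\log(2mH)\le3\sigma^2\log\sigma$;
- if $m'=O(\sigma)$ and $m'^2\log H'=O(\sigma^2\log\sigma)$, then $\sigma(m',H')=O(\sigma)$.

### 3.2 Valid quadratics on $\mathbb Z^n$

We need the following known result (see also [13, Theorems 1 and 2]). The number of summands comes from Carathéodory's theorem.

**Theorem 1** (Erdahl [12]) *Let $f\ne0$ be valid on $\mathbb Z^n$.*

*(a) If $Z(f)$ affinely spans $\mathbb R^n$, then $f$ is a sum of at most $\binom{n+2}2$ perfect quadratics.*

*(b) $f$ is perfect if and only if $f=\bar f\circ U$, where $U:\mathbb Z^n\to\mathbb Z^d$ is affine and onto, $\bar f$ is perfect, and $Q_{\bar f}$ is positive definite. In that case $Z(f)$ affinely spans $\mathbb R^n$.*

**Lemma 1** *Let $v$ be a chord of a valid quadratic $f$ on $\mathbb Z^n$ of height at most $H$. Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form with $\langle x,x\rangle=Q_f(x)$. Then $\langle v,x\rangle\le Q_f(x)$ for all $x\in\mathbb Z^n$, and $Q_f(v)\le n^2H$.*

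*Proof* If $z$ and $z+v$ are zeros, then

$$0\le f(z+x)+f(z+v-x)=2Q_f(x)-2\langle v,x\rangle=\tfrac12\big(Q_f(v-2x)-Q_f(v)\big).$$

For the second claim, choose $x$ with $v-2x\in\{0,1\}^n$. □

### 3.3 Selector variables

The next lemma lets $2r$ new variables create about $r^2$ groups of zeros. We put $e_0=0$.

**Lemma 2** *Let $g$ be a rational quadratic with minimum $0$ on a set of integer points. Let $\ell_0=0,\ell_1,\dots,\ell_r$ be rational linear forms such that $g+\sum_s(u_s+v_s)\ell_s$ is bounded below for all $u,v\in\{0,1\}^r$. Then there is a valid rational quadratic*

$$f(z,u,v)=g(z)+\sum_{s=1}^r(u_s+v_s)\ell_s(z)+c(u,v),\qquad c(0,0)=0,$$

*such that, for $0\le s,t\le r$, the point $(z,e_s,e_t)$ is a zero exactly when $z$ minimises $g+\ell_s+\ell_t$.*

*Proof* Let $\mu_{st}$ be the minimum of $g+\ell_s+\ell_t$. It is attained, since the data are rational. Put $u_0=1-\sum_{s\ge1}u_s$, $v_0=1-\sum_{s\ge1}v_s$ and

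$$c=-\sum_{s,t=0}^r\mu_{st}u_sv_t+M\sum_{1\le s<t\le r}(u_su_t+v_sv_t).$$

At $(u,v)=(e_s,e_t)$ we have $f=g+\ell_s+\ell_t-\mu_{st}$. At every other $(u,v)$, a large $M$ makes $f$ positive. □

## 4 The binary case

The construction in this section is needed again later, so we allow some integer variables to be present. Let $S$ be $\mathbb Z^m$ or $\mathbb Z_+^m$, where $m=0$ is permitted.

### 4.1 Forcing the coefficients

Call a rational valid quadratic $G(x,y)$ on $S\times\{0,1\}^p$ *anchored* if:

- $G(0,0)=0$, and $G(0,y)$ has integer coefficients;
- $G(x,y)\ge G(0,y)$ whenever at most two entries of $y$ equal one.

**Proposition 1** *Let $G$ be anchored, and let $g=G(0,\cdot)$ have height at most $H\ge2$. Then there is a valid quadratic $F=G(x,y)+R(y,w)$, with $k=O(\sigma(p,H))$ binary variables $(y,w)$ in all, such that:*

*(a) $R(y,0)=0$, and $R$ has height at most $(kH)^{O(1)}$;*

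*(b) the unit vector of every binary variable is a chord of $F$;*

*(c) every $F'\in V(F)$ satisfies $F'(0,y,0)=\lambda g(y)$ for some $\lambda\in\mathbb R$.*

*Proof* Write $g=\sum_jc_{jj}y_j+\sum_{i<j}c_{ij}y_iy_j$, and set $c_{ji}=c_{ij}$.

*Step 1: a table that computes the coefficients.* Let $\sigma=\sigma(p,H)$ and $h=\lceil\sigma/p\rceil+1$. Let $N$ be the least power of two with $N\ge ph$. Then $\sigma<N\le6\sigma$ and $N^{h(h-1)}>H$.

We define $N\times N$ matrices $E$ and $D$. Cut the top-left $ph\times ph$ corner into $h\times h$ blocks. Walk through block $(i,j)$ column by column, alternately downwards and upwards. The walk has $h(h-1)$ vertical steps. Write $-c_{ij}$ in base $N$ with that many digits, each carrying the sign of $-c_{ij}$. Then fill in the block as follows.

- In the first cell, $E$ is zero.
- A horizontal step repeats the value of $E$.
- A vertical step puts the next digit, most significant first, into the new cell of $D$. The new value of $E$ is this digit plus $N$ times the previous value.

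All other entries are zero. The walk ends with the value $-c_{ij}$, in a row that depends only on $i$.

Let $\Gamma$ be the Sylvester–Hadamard matrix of order $N$, which has entries $\pm1$ and satisfies $\Gamma^2=NI$. Put $W=\Gamma E$. Form a matrix $P$ by stacking $E$, $D$, $W$, a row $U$ of ones, and the rows $C_t=tU$ for integers $|t|<N$. Let $r(i)$ be the row of $P$ in which the walks of the blocks $(i,j)$ end. Let $Y$ have the same rows as $P$ and $p$ columns, with $Y_{r(i),j}=-c_{ij}$ and zeros elsewhere.

Consider the following $O(N)$ relations between rows of $P$:

$$C_{t+1}=C_t+U,\qquad W_r=\sum_s\Gamma_{rs}E_s,\qquad E_{r\pm1}=\sum_s\Gamma_{rs}W_s+D_{r\pm1}.\tag{1}$$

Suppose that real matrices $P',Y'$ have these properties:

- (T1) Equal entries in a row of $[P\ Y]$, or in a column of $P$, remain equal in $[P'\ Y']$. Zero entries of $P$ remain zero in $P'$.
- (T2) Each relation (1) holds for $P'$ in every column in which it holds for $P$.

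Then $U'=\lambda U$ for some $\lambda$, and $C'_0=0$, so $C_t'=\lambda C_t$. Every entry of $D$ equals an entry of some $C_t$ in the same column, so $D'=\lambda D$. Also $W'=\Gamma E'$, so $\Gamma W'=NE'$. The third relation therefore carries the equation $E'=\lambda E$ across each vertical step of a walk, and (T1) carries it across each horizontal step. One more use of (T1) gives

$$Y'_{r(i),j}=-\lambda c_{ij}\quad\text{for all }i,j.\tag{2}$$

*Step 2: the extension.* Introduce a binary variable $a_r$ for each row of $P$, and $b_l$ for each column. Put

$$G_1=G+\sum_ra_r\Big(K_0+\sum_lP_{rl}b_l+\sum_jY_{rj}y_j\Big),$$

where $K_0$ is large enough to make every bracket non-negative. Let $z=(y,a,b)$ and $g_1(z)=G_1(0,z)$. Let $\Sigma$ be the sum of the absolute values of the coefficients of $g_1$, and put $K=2\Sigma+1$. We write $e(\cdot)$ for the unit vector of a variable, and $\partial_j$ for the derivative with respect to $z_j$.

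The following 0–1 vectors will be called *probes*:

- zero, and all unit vectors;
- the vectors $e(y_i)+e(a_{r(i)})$;
- the indicator vectors, in the variables $a$, of the two sides of each relation (1), once it has been rearranged to have all coefficients $+1$.

We also use the following *pairs* $(J,\beta)$:

- $J$ is the set of all variables $b$, and $\beta$ is a probe supported on the variables $a$;
- $J$ is the set of all variables $a$, and $\beta$ is some $e(b_l)$ or $e(y_j)$;
- $J=\{y_j\}$, and $\beta$ is $0$ or $e(a_{r(j)})$.

No two variables of the same set $J$ are multiplied together in $g_1$. For all probes $\alpha$, pairs $(J,\beta)$ and variables $z_j$, define

$$\ell_\alpha=-2K\alpha^Tz,\qquad \ell_{J,\beta}=K\sum_{i\notin J}z_i-\sum_{j\in J}\partial_jg_1(\beta)z_j,$$

$$\ell_j^*=3K\sum_{i\ne j}z_i-\partial_jg_1(0)z_j,\qquad \ell^*=3K\sum_iz_i.$$

Let $F$ be obtained by applying Lemma 2 to $G_1$ and these $O(N)$ forms. The forms involve only binary variables, and $G_1$ has minimum zero. Hence all constants can be taken polynomial in $N$ and $H$, which proves (a).

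*Step 3: what the zeros force.* Let $F'\in V(F)$, and let $g'(z)$ be its restriction to $x=0$, $u=v=0$. Let $A_{sj}$ and $B_{sj}$ be its coefficients of $u_sz_j$ and $v_sz_j$. If $(0,z)$ and $(0,z+e_j)$ both minimise $G_1+\ell_s+\ell_t$, then

$$\partial_jg'(z)+A_{sj}+B_{tj}=0.\tag{3}$$

All our forms have coefficients at least $-2K$. So, if $\ell_s$ does not involve $z_j$, both $(0,0)$ and $(0,e_j)$ minimise $G_1+\ell_s+\ell_j^*$. This includes the case $\ell_s=0$. Subtracting the resulting instances of (3), with the two forms taken in either order, we find that

$$A_{sj}=B_{sj}=0\quad\text{whenever $\ell_s$ does not involve }z_j.\tag{4}$$

We have also seen that each $e(z_j)$ is a chord. The origin minimises $G_1+\ell_s+\ell^*$ for every $s$, so $e(u_s)$ and $e(v_s)$ are chords too. This proves (b).

Now let $\alpha$ be a probe vanishing on $J$, and consider $G_1+\ell_\alpha+\ell_{J,\beta}$. Each disagreement with $\alpha$ outside $J$ costs $K>2\Sigma$, so every minimiser agrees with $\alpha$ outside $J$. At such points at most two entries of $y$ equal one, so $x=0$ is optimal. What remains is a constant plus

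$$\sum_{j\in J}\big(\partial_jg_1(\alpha)-\partial_jg_1(\beta)\big)z_j.$$

For $\alpha=\beta$, every choice of the variables in $J$ is optimal. Hence $g'$ has no products within $J$. Moreover, by (3) and (4), $B_{tj}=-\partial_jg'(\beta)$ for $j\in J$, where $\ell_t=\ell_{J,\beta}$. Using (3) and (4) again, we obtain, for $j\in J$,

$$\partial_jg_1(\alpha)=\partial_jg_1(\beta)\ \Longrightarrow\ \partial_jg'(\alpha)=\partial_jg'(\beta),\tag{5}$$

$$\partial_jg_1(\beta)=0\ \Longrightarrow\ \partial_jg'(\beta)=0.\tag{6}$$

Let $P'$, $Y'$ and $c'_{ij}$ be the coefficients of $g'$ that correspond to $P$, $Y$ and $c_{ij}$. For the first two kinds of pair, (5) gives (T1) and (T2), so (2) holds.

Finally, take $J=\{y_j\}$. For $i\neq j$, (5) with $\alpha=e(y_i)+e(a_{r(i)})$ and $\beta=0$ gives $c'_{ij}=-Y'_{r(i),j}$. For $i=j$, the same equation follows from (6) with $\beta=e(a_{r(j)})$. Thus $c'_{ij}=\lambda c_{ij}$. The origin is a zero of $F$, so $g'(0)=0$, and (c) follows. □

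### 4.2 Passing to a facet

The quadratic $F$ need not be perfect, but a suitable summand of it is.

**Lemma 3** *Let $F$ be valid on $S\times\{0,1\}^k$, and let $\lambda$ be a linear functional on $V(F)$ with $\lambda(F)=1$. Suppose that, in each $F'\in V(F)$, the terms of degree two in $x$ sum to $\lambda(F')Q(x)$, where $Q(x)\ge\varepsilon\|x\|_\infty^2$ on $S$ for some $\varepsilon>0$. Then there is a perfect $F_1\in V(F)$ with $\lambda(F_1)=1$ and $F_1\le(m+k+1)^2F$ on the domain.*

*Proof* The valid members of $V(F)$ form a closed pointed cone. So $F$ is a sum of at most $(m+k+1)^2$ generators of extreme rays. Take one with the largest value of $\lambda$, and divide it by that value to obtain $F_1$.

Since $F_1$ grows quadratically in $x$, it is at least $c(1+\|x\|_\infty^2)$ outside $Z(F_1)$, for some $c>0$. Hence, for any $F'\in V(F_1)\subseteq V(F)$, both $F_1\pm\delta F'$ are valid for small $\delta>0$. Extremality gives $F'\in\mathbb RF_1$. □

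**Theorem 2** *Let $q\ne0$ be valid on $\{0,1\}^m$, with integer coefficients and height at most $H$. Then $q$ lifts to a facet of $\mathrm{BQP}_n$ for some $n=O(\sigma(m,H))$.*

*Proof* If $\mu=\min q$ is positive, replace $q$ by $q-\mu x_0$, where $x_0$ is a new binary variable. Complement variables so that $q(0)=0$. The height is now $O(mH)$, and $q$ is an anchored quadratic with no integer variables. Apply Proposition 1, then Lemma 3 with the functional $\lambda$ from (c), and undo the complementation. □

## 5 The free integer case

A free integer variable cannot be held in place by a large linear penalty. We therefore copy the coefficients of $q$ onto binary variables first, and make those variables integer afterwards.

### 5.1 Encodings

An anchored quadratic $G$ on $S\times\{0,1\}^p$ *encodes* $q$ if there is a point $y^*\in\{0,1\}^p$ such that:

- $G(\cdot,y^*)$ is a positive multiple of $q$;
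- every $G'\in V(G)$ with $G'(0,\cdot)\equiv0$ satisfies $G'(\cdot,y^*)\equiv0$.

**Proposition 2** *Let $q$ be valid on $\mathbb Z^m$, with integer coefficients, height at most $H$, $q(0)=0$, and $Q=Q_q$ positive definite. Then $q$ has an encoding with $O(m)$ binary variables and height $(mH)^{O(1)}$, whose terms of degree two in $x$ sum to $16Q$.*

*Proof* Let $\mathcal V$ be the set of linear forms $\ell$ for which $Q+\ell$ is valid. It is a linear image of the Voronoi cell of $Q$, so it is a polytope symmetric about the origin. Its members have height at most $H$, as one sees by evaluating at $\pm e_i$. It contains the linear part $\ell_q$ of $q$.

Let $\ell_\Delta$ be a vertex of $\mathcal V$. Then $Q+\ell_\Delta$ vanishes at $v_0=0$ and at linearly independent integer vectors $v_1,\dots,v_m$. By Lemma 1, $\langle v_j,\cdot\rangle\in\mathcal V$ and $Q(v_j)\le m^2H$. For parameters $\eta_1,\dots,\eta_m,\theta,\rho$, put $d=\sum_j\eta_jv_j$ and

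$$G_0=Q(x-d)+\theta\,\ell_\Delta(x-d)+\rho\,\ell_q(x-d).$$

This is non-negative when the parameters are binary and $\theta\rho=0$.

Now replace each parameter by the average of its own group of four binary variables, so that $p=4(m+2)$. Let $\Pi$ be the sum of the squared differences within groups, plus the product of one $\theta$-variable and one $\rho$-variable. Put $G=16G_0+M\Pi$.

The terms of $16G_0$ that are free of $x$ have integer coefficients of size $O(m^2H)$. Indeed, $\ell_\Delta(v_j)=-Q(v_j)$ and $|\ell_q(v_j)|\le Q(v_j)$. The remaining terms have the form

$$16\Big(Q(x)+\sum_iy_i\ell_i(x)\Big),\qquad \ell_i\in\tfrac12\mathcal V.\tag{7}$$

This is non-negative when at most two entries of $y$ equal one.

For $\ell\in\mathcal V$, rounding the coordinates independently and without bias shows that $Q+\ell\ge-mH/4$ on $\mathbb R^m$. By scaling, (7) is always at least $-4p^2mH$. So an integer $M=(mH)^{O(1)}$ makes $G$ valid, and hence anchored. Let $y^*$ correspond to $\eta=0$, $\theta=0$, $\rho=1$. Then $G(\cdot,y^*)=16q$.

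Let $G'\in V(G)$ vanish at $x=0$. Then $G'=Q'(x)+\ell'_y(x)$, where $Q'$ is a quadratic form and the linear form $\ell'_y$ depends affinely on $y$. We consider only points $y$ that are constant on each group.

Take $\theta=1$ and $\rho=0$. The quadratic $\phi(x)=G'(x+d,y)$ has quadratic part $Q'$ and vanishes at $v_0,\dots,v_m$. These facts determine $\phi$, so it does not depend on $\eta$. Also $\phi(-d)=G'(0,y)=0$ for all $\eta\in\{0,1\}^m$. Thus $\phi$ vanishes at $0$, at $\pm v_j$, and at $-v_i-v_j$ for $i\ne j$, which forces $\phi\equiv0$. It follows that $Q'=0$ and that $\ell'_y$ does not depend on $\eta$.

Now take $\theta=0$ and $\rho=1$. The point $x=d$ is a zero of $G$ for every $\eta$. So $\ell'_{y^*}(v_j)=0$ for all $j$, and $G'(\cdot,y^*)\equiv0$. □

### 5.2 Releasing the binary variables

From here to Proposition 3, $S$ may be either $\mathbb Z^m$ or $\mathbb Z_+^m$, with $m\ge1$.

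**Lemma 4** *Let $G$ encode $q$, with $p$ binary variables and height at most $H'\ge2$. Suppose that its terms of degree two in $x$ sum to at least $\varepsilon\|x\|_\infty^2$ on $S$, where $0<\varepsilon\le1$. Then there are a perfect $F_1(x,y)$ on $S\times\{0,1\}^k$, with $k=O(\sigma(p,H'))$, and a positive integer $T\le(mkH')^{O(1)}/\varepsilon$, such that:*

*(a) $F_1(\cdot,y^*)$ is a positive multiple of $q$ for some binary $y^*$;*

*(b) $e(y_1)-e(y_2)$ and all $e(y_i)$ are chords, and $y_1y_2$ has coefficient $1$;*

*(c) $F_2=F_1+T\sum_i\psi(y_i)$ is valid on $S\times\mathbb Z^k$, and $Z(F_2)=Z(F_1)$ is finite and affinely spanning.*

*Proof* Add to $G$ the product of two new binary variables, to be called $y_1$ and $y_2$. The result still encodes $q$, and has $e(y_1)$ and $e(y_2)$ as zeros. Call it $G$ again, and apply Proposition 1 to obtain $F$.

Let $F'\in V(F)$, and let $\lambda$ be given by Proposition 1(c). Then $F'(\cdot,\cdot,0)-\lambda G$ lies in $V(G)$ and vanishes at $x=0$. Hence $F'(x,y^*,0)=\lambda G(x,y^*)$. So Lemma 3 applies, and yields $F_1$ with properties (a) and (b). From now on, $y$ denotes all $k$ binary variables.

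Let $B$ be the sum of the absolute values of the coefficients of $F_1$. Evaluating the inequalities $0\le F_1\le(m+k+1)^2F$ at sums of at most two unit vectors gives $B\le(mkH')^{O(1)}$. If $y$ is integral but not binary, then $\sum_i\psi(y_i)\ge\frac12\|y\|_\infty^2$, while

$$F_1\ge\varepsilon\|x\|_\infty^2-B\|x\|_\infty\|y\|_\infty-B\|y\|_\infty^2\ge-\Big(B+\frac{B^2}{4\varepsilon}\Big)\|y\|_\infty^2.$$

So any $T>2B+B^2/(2\varepsilon)$ makes $F_2$ positive at such points.

The set $Z(F_1)$ is finite because $F_1$ grows quadratically in $x$. It is affinely spanning because $V(F_1)=\mathbb RF_1$ contains no non-zero affine function. □

The space $V(F_2)$ is spanned by $F_1$ and the $\psi(y_i)$. We want to remove this freedom while keeping the coefficient $T$. The next lemma supplies a standard against which $T$ can be measured.

**Lemma 5** *For every positive integer $T$, there is a perfect $\Phi$ on $\mathbb Z^d$, with $d=O(\sigma(2,2T))$ and $Q_\Phi$ positive definite, that has chords $d_1,d_2$ with $Q_\Phi(d_1)=T$ and $Q_\Phi(d_2)=2T-1$.*

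*Proof* Apply Proposition 2 and Lemma 4 to $q_0=T\psi(x_1)+(2T-1)\psi(x_2)$. By Theorem 1(a), the resulting $F_2$ is a sum of perfect quadratics. Each of them lies in $V(F_2)$, so each restricts at $y^*$ to a multiple of $q_0$. One of these multiples is positive. Scale that summand so that the multiple is one, and write it as $\Phi\circ U$ by Theorem 1(b). The images under $U$ of $(0,y^*)$, $(e_1,y^*)$ and $(e_2,y^*)$ give the chords. □

### 5.3 Tying two chords together

We now let the auxiliary variables range over a translate $\Lambda$ of an arbitrary full-rank lattice.

**Lemma 6** *Let $f$ be valid on $S\times\Lambda$, with $Z(f)$ finite and affinely spanning. Suppose that $z_0$, $z_0+v$, $z_0+v'$ and $z_0+v+v'$ are zeros, where $v$ and $v'$ have no $x$-component and $Q_f(v)=Q_f(v')=\nu>0$. Put*

$$f^+(z,\xi)=f(z)+\tfrac\nu2\big(\|\xi\|_2^2-1\big),\qquad \xi\in\mathbb R^{10}.$$

*Then there is a lattice translate $\Lambda^+\supseteq\Lambda\times\{e_1\}$ such that $f^+$ is valid on $S\times\Lambda^+$, and:*

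*(a) $Z(f^+)$ consists of $Z(f)\times\{\pm e_1,\dots,\pm e_{10}\}$ and finitely many points with $\|\xi\|_\infty=\frac12$;*

*(b) each member of $V(f^+)$ equals $f'+\frac{\nu'}2(\|\xi\|_2^2-1)$ for some $f'\in V(f)$ with $Q_{f'}(v)=Q_{f'}(v')=\nu'$.*

*Proof* Let $\mathcal O$ be the set of vectors in $\mathbb Z^{10}$ with odd coordinate sum. Let $I=\{1,\dots,6\}$ and $I'=\{5,\dots,10\}$, with indicator vectors $\chi$ and $\chi'$. Put

$$\Lambda^+=\bigcup_{\delta,\delta'\in\{0,1\}}\Big((\Lambda\times\mathcal O)+\tfrac\delta2(v,\chi)+\tfrac{\delta'}2(v',\chi')\Big).$$

This is a lattice translate, because $\chi$ and $\chi'$ have even coordinate sums.

We have $f(z+v/2)=\frac12(f(z)+f(z+v))-\nu/4$, and likewise for $v'$. Hence $f\ge-(\delta+\delta')\nu/4$ on the part indexed by $(\delta,\delta')$.

On the same part, the minimum of $\|\xi\|_2^2-1$ is $(\delta+\delta')/2$. For $\delta=\delta'=0$, it is attained at the vectors $\pm e_i$. In the other three parts, $\xi$ is non-integral precisely on $I$, on $I'$ and on $I\triangle I'$, which have sizes $6$, $6$ and $8$. The minimisers are $\pm\frac12$ on that set, with an odd number of minus signs, and zero elsewhere. We call these three sets of minimisers the half-cubes. Validity and (a) follow.

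Write a member of $V(f^+)$ as $f''(z)+\sum_i\xi_iL_i(z)+\sum_{i\le j}\gamma_{ij}\xi_i\xi_j$, with each $L_i$ affine. The zeros $Z(f)\times\{\pm e_i\}$ show that $L_i=0$ and that $f''=-\gamma_{ii}$ on $Z(f)$. So the member equals

$$f'(z)+\tfrac{\nu'}2\big(\|\xi\|_2^2-1\big)+\sum_{i<j}\gamma_{ij}\xi_i\xi_j$$

for some $f'\in V(f)$ and some $\nu'$.

Each of the points $z_0+v/2$, $z_0+v'/2$ and $z_0+(v+v')/2$ forms a zero of $f^+$ with every point of the corresponding half-cube. Thus the last sum is constant on each half-cube. On a half-cube, any four signs are independent and uniform, so the products $\xi_i\xi_j$ are orthogonal to each other and to the constants. Every pair $\{i,j\}$ lies in $I$, $I'$ or $I\triangle I'$. Hence $\gamma_{ij}=0$ for all $i<j$.

Finally, $f'(z_0+v/2)=-Q_{f'}(v)/4$, so $Q_{f'}(v)=\nu'$. The same argument applies to $v'$. □

### 5.4 The lifting theorem

**Proposition 3** *In the setting of Lemma 4, $q$ lifts to a perfect quadratic $f$ on $S\times\mathbb Z^{n-m}$, where $n=m+O(k+\sigma(2,2T))$. Moreover, $Z(f)$ is a finite subset of $S\times\mathbb Z_+^{n-m}$.*

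*Proof* Take $\Phi$ from Lemma 5, on new variables, and start from $F_2+\Phi$. Its zero set is $Z(F_2)\times Z(\Phi)$. Both factors are affinely spanning, so a quadratic vanishing on this set has no terms that mix the two groups of variables. Every such quadratic therefore has the form

$$\lambda F_1+\sum_iT_i\psi(y_i)+\kappa\Phi.\tag{8}$$

Apply Lemma 6 repeatedly, to tie each $e(y_i)$ to $d_1$ and to tie $e(y_1)-e(y_2)$ to $d_2$. The values of $\nu$ are $T$ and $2T-1$, respectively. The required parallelograms exist because the zero set is a product, and they survive each application by Lemma 6(a). Call the result $f$.

By Lemma 6(b), a member of $V(f)$ is determined by its part (8), and that part satisfies

$$T_i=\kappa T\quad(1\le i\le k),\qquad T_1+T_2-\lambda=\kappa(2T-1).$$

So $\lambda=\kappa$, and $V(f)$ has dimension one. Thus $f$ is perfect.

It remains to choose coordinates. Let $w^*=(y^*,z^*,e_1,\dots,e_1)$, where $z^*$ is any zero of $\Phi$. Then $f(\cdot,w^*)$ is a positive multiple of $q$. Let $\Omega$ be the finite set formed by $w^*$ and the auxiliary components of the zeros of $f$.

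The point $y^*$ is a vertex of the cube, and $z^*$ is a vertex of $\operatorname{conv}Z(\Phi)$ by strict convexity. By Lemma 6(a), $w^*$ is then a vertex of $\operatorname{conv}\Omega$. So some primitive vector of the dual lattice is minimised over $\Omega$ at $w^*$ only. Extend it to a basis of the dual lattice, and add large multiples of it to the other basis vectors. In the resulting coordinates, with origin $w^*$, every point of $\Omega$ is non-negative. □

**Theorem 3** *Let $q\ne0$ be valid on $\mathbb Z^m$, with integer coefficients and height at most $H$. Then $q$ lifts to a facet $f$ of $\mathrm{MIQ}_{n,0}$ for some $n=O(\sigma(m,H))$. If $Q_q$ is positive definite, one can arrange that $Q_f$ is positive definite and that $\operatorname{conv}Z(q)\times\{0\}$ is a face of $\operatorname{conv}Z(f)$.*

*Proof* If $\mu=\min q$ is positive, replace $q$ by $q+\mu(x_0^2-2x_0)$, where $x_0$ is a new integer variable. The claim about faces is vacuous in that case. So we may assume that $\min q=0$.

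Suppose first that $Q_q$ is positive definite. Translate a zero of $q$ to the origin. The height remains at most $H$, since $q(\pm e_i)\ge0$. The matrix of $2Q_q$ has determinant at least one and eigenvalues at most $2mH$. So the encoding of Proposition 2 satisfies the hypothesis of Lemma 4 with $\varepsilon=(2mH)^{-m}$.

With $\sigma=\sigma(m,H)$, we obtain $k=O(\sigma)$ and $\log T=O(\log\sigma+m\log(2mH))$. Proposition 3 then gives $n=O(\sigma)$. As $Z(f)$ is finite, $Q_f$ is positive definite by Theorem 1(b). The auxiliary coordinates are non-negative on $Z(f)$, so setting them to zero defines a face.

In general, $Q_q$ is positive semidefinite with a rational kernel, and validity forces $q$ to be constant along that kernel. So $q=\bar q\circ U$, where $U:\mathbb Z^m\to\mathbb Z^d$ is onto and $Q_{\bar q}$ is positive definite. The images of the unit vectors span $\mathbb R^d$ and have length at most $\sqrt H$ with respect to $Q_{\bar q}$.

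A lattice of rank $d$ with $d$ independent vectors of length at most $r$ has a basis of vectors of length at most $dr$ [6, Ch. V]. After a change of basis and a translation, $\bar q$ therefore has height at most $2m^2H$. Lift $\bar q$ to $\bar f$ as above. Then $\bar f(Ux,w)$ is perfect by Theorem 1(b). □

## 6 The non-negative and mixed cases

We turn to the other members of the family studied in [5]. Here there are obstructions to lifting.

### 6.1 Non-negative integer variables

A quadratic form is *strictly copositive* if it is positive on $\mathbb R_+^m\setminus\{0\}$.

**Lemma 7** *Let $Q=ax_1^2+bx_1x_2+cx_2^2$ be rational and strictly copositive. The point $(1,1)$ minimises $Q+\ell$ over $\mathbb Z_+^2$ for some linear form $\ell$ if and only if*

$$b\le sa+\frac{2c}{s+1}\quad\text{and}\quad b\le sc+\frac{2a}{s+1}\qquad(s=1,2,\dots).$$

*In that case $\ell$ can be taken rational.*

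*Proof* The steps $(s,-1)$, $(-1,1)$ and $(-1,0)$ are feasible from $(1,1)$. With weights $1$, $1$ and $s-1$, they sum to zero. So, if $(1,1)$ is a minimiser, then

$$0\le Q(s,-1)+Q(-1,1)+(s-1)Q(-1,0)=s(s+1)a+2c-(s+1)b.$$

The other condition follows by symmetry.

Conversely, we need a valid rational quadratic with quadratic part $Q$ that vanishes at $(1,1)$. If $b\le0$, then $Q$ is positive definite, and $Q(x_1-1,x_2-1)$ will do. Otherwise, assume without loss of generality that $a\le c$, and consider

$$h_s=2x_1(x_1-1)+4sx_1(x_2-1)+s(s+1)(x_2-1)(x_2-2).$$

Each term is non-negative when $x_2\ge1$, and $h_s(x_1,0)=2(x_1-s)(x_1-s-1)$. So $h_s$ is valid, and it vanishes at $(1,1)$.

Choose $s\ge1$ with $s(s+1)\le2c/a\le(s+1)(s+2)$. Some non-negative combination of $h_s$ and $h_{s+1}$ has coefficients $a$ and $c$ on the squares. Its coefficient of $x_1x_2$ is $sa+2c/(s+1)$, because both $h_s$ and $h_{s+1}$ satisfy this linear relation. That number is at least $b$. A convex combination with $a(x_1-1)^2+c(x_2-1)^2$ now gives the required quadratic. □

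**Theorem 4** *Let $q$ be a rational valid quadratic on $\mathbb Z_+^m$ whose quadratic part $Q=\sum_ia_ix_i^2+\sum_{i<j}b_{ij}x_ix_j$ is strictly copositive. Put $b_{ji}=b_{ij}$. Then $q$ lifts to a facet of $\mathrm{MIQ}^+_{n,0}$ for some $n$ if and only if*

$$b_{ij}\le sa_i+\frac{2a_j}{s+1}\qquad(i\ne j;\ s=1,2,\dots).\tag{9}$$

*Proof* Suppose that (9) fails for $i,j$, and let $f$ be valid with $f(x,0)=q(x)$. For small $\delta>0$, it also fails for $f_\delta=f-\delta x_ix_j$. Fix all variables other than $x_i$ and $x_j$. Then $f_\delta$ attains a minimum, since $a_i$, $a_j$ and $b_{ij}-\delta$ are positive. The three steps used in Lemma 7 show that a minimiser has $x_ix_j=0$, and there $f_\delta=f\ge0$. So $f$ is the sum of two non-proportional valid quadratics, and does not induce a facet.

Conversely, assume (9). As in Theorem 3, we may suppose that $\min q=0$. By Proposition 3, it suffices to find an encoding of $q$.

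Since $Q$ is strictly copositive, $Q+\ell$ is bounded below for every linear form $\ell$. We can therefore confine its minimisers to any set of coordinates, by adding a large multiple of the sum of the other coordinates. Using this and Lemma 7, choose the following rational linear forms:

- the linear part $\ell_q$ of $q$;
- for $i<j$, a form $\ell_{ij}$ such that $e_i+e_j$ minimises $Q+\ell_{ij}$;
- for each $j$, a form $\ell_{jj}$ such that both $e_j$ and $2e_j$ minimise $Q+\ell_{jj}$.

Call these forms *basic*. Next, put $\ell_j^*=-K_1x_j+K_2\sum_{i\ne j}x_i$. Take $K_1$, and then $K_2$, so large that $Q+\ell+\ell_j^*$ is minimised at a positive multiple of $e_j$ whenever $\ell$ is zero, basic or $\ell_j^*$.

Apply Lemma 2 to $Q$ and all these forms. Then add $K(3-\rho_1-\rho_2-\rho_3)\sum_jx_j$, with three new binary variables $\rho_i$. For large $K$, the coefficient of each $x_j$ is non-negative whenever at most two binary variables equal one. After scaling, the result $G$ is thus anchored. Let $y^*$ have $\rho=(1,1,1)$ and $v=0$, with $u$ selecting $\ell_q$. Then $G(\cdot,y^*)$ is a positive multiple of $q$.

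Let $G'\in V(G)$ vanish at $x=0$. At $\rho=(1,1,1)$ and $(u,v)=(e_s,e_t)$, it can be written as

$$\sum_ja_j'\psi(x_j)+\sum_{i<j}b'_{ij}x_ix_j+(L+A_s+B_t)(x),$$

with linear forms $L,A_s,B_t$ and $A_0=B_0=0$. The two zeros belonging to $\ell_{jj}$ give $a'_j=0$. Hence a zero at a positive multiple of $e_j$ gives $(L+A_s+B_t)(e_j)=0$.

Apply this to the pairs of forms $(\ell_j^*,0)$, $(0,\ell_j^*)$ and $(\ell_j^*,\ell_j^*)$, and then to $(\ell_s,\ell_j^*)$ with $\ell_s$ basic. We find that $L=0$, and that $A_s=0$ for every basic form. The zero belonging to $\ell_{ij}$ now gives $b'_{ij}=0$. So $G'(\cdot,y^*)\equiv0$, and $G$ encodes $q$. □

For example, no facet of any $\mathrm{MIQ}^+_{n,0}$ has the quadratic part $x_1^2+3x_1x_2+x_2^2$ on two of its variables. The non-standard split of [5, Sect. 5.4] has quadratic part $x_1^2+3x_1x_2+2x_2^2$, which meets (9) with equality at $s=1$.

### 6.2 Continuous variables

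With continuous variables, lifting to a facet is almost never possible. The next result also confirms the conjecture in [5, Sect. 6.3] that split inequalities involving continuous variables never induce facets.

**Proposition 4** *No facet of $\mathrm{MIQ}_{n_1,n_2}$ involves a continuous variable. A facet of $\mathrm{MIQ}^+_{n_1,n_2}$ that involves one is induced by a non-negativity inequality.*

*Proof* Let $f$ induce a facet, and let $x_i$ be continuous. By [5, Sect. 3.4], the facet is generated by the points $(x,xx^T)$ with $f(x)=0$ and the rays $(0,ww^T)$ with $Q_f(w)=0$. In the non-negative case, $w\ge0$.

In the free case, first-order optimality shows that $\partial_if$ vanishes on the facet. So it is a multiple of $f$, and hence zero. In the non-negative case, the same reasoning shows that $x_i\partial_if$ is a multiple of $f$. If $f$ involves $x_i$, it is therefore $x_i$ times an affine function. Validity makes all coefficients non-negative, so $f$ is a single monomial. □

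## 7 Consequences for linear descriptions

Call two quadratics on $\mathbb Z^n$ *equivalent* if they differ by an affine bijection of $\mathbb Z^n$ and a positive factor. We first need some upper bounds. The methods are known: part (a) below follows [15], and the volume argument in (b) is that of [19], which was applied to perfect forms in [17].

**Lemma 8** *(a) A valid quadratic on $\mathbb Z^d$, with positive definite quadratic part and affinely spanning zeros, is equivalent to one whose zeros lie in $[-d^3,d^3]^d$.*

*(b) Let $n\ge2$, and consider the perfect quadratics on $\{0,1\}^d$ or $\mathbb Z^d$, for $d\le n$, whose zeros lie in $[-n^3,n^3]^d$. Up to scaling there are at most $n^{O(n^2)}$ of them. Each can be scaled to have integer coefficients and height $n^{O(n^2)}$.*

*Proof* (a) Let $\mathcal B$ be the convex hull of the chords. By Lemma 1, $\langle v,x\rangle\le\langle x,x\rangle$ for all $v\in\mathcal B$ and $x\in\mathbb Z^d$. So no non-zero lattice point is interior to $\mathcal B$.

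John's theorem gives an ellipsoid $\mathcal E$ with $\mathcal E\subseteq\mathcal B\subseteq\sqrt d\,\mathcal E$. In the norm of $\mathcal E$, the lattice has minimum distance at least one. By Banaszczyk's transference theorem [2], the dual lattice has $d$ independent vectors of length at most $d$. It therefore has a basis of vectors of length at most $d^2$. Use these as coordinates, with a zero as origin.

(b) Each such quadratic induces a facet of the polytope generated by the points $(x,xx^T)$, with $x$ ranging over the integer points of the box or cube. This is a full-dimensional lattice polytope in $[-n^6,n^6]^r$, where $r\le2n^2$. A triangulation on its vertices has at most $r!\,(2n^6)^r$ simplices. So it has at most $(r+1)!\,(2n^6)^r$ facets. The height bound follows from Cramer's rule. □

**Theorem 5** *For all $m,H\ge2$, the bounds on $n$ in Theorems 2 and 3 are optimal up to a constant factor.*

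*Proof* Suppose that $n$ variables always suffice. Clearly $n\ge m$. This settles the case $H\le(2m)^4$, in which $\sigma(m,H)=O(m)$. Otherwise, let integers $t_{ij}$, for $i<j$, range over $[1,\sqrt H]$. There are $H^{\Omega(m^2)}$ choices.

In the binary case, the quadratics $1+\sum t_{ij}x_ix_j$ are pairwise non-proportional, so they lift to distinct facets. By Lemma 8, there are at most $n^{O(n^2)}$ such facets.

In the integer case, use the pairwise non-proportional quadratics

$$\sum_j\psi(x_j)+\sum_{i<j}t_{ij}\psi(x_i+x_j).$$

They have height at most $H$ and vanish at $0,e_1,\dots,e_m$. By Theorem 1(b) and Lemma 8(a), each is proportional to $\bar f\circ\iota$, where $\iota$ is affine and $\bar f$ is counted in Lemma 8(b). The map $\iota$ is determined by the images of $0,e_1,\dots,e_m$, which are zeros of $\bar f$. This again leaves $n^{O(n^2)}$ possibilities.

In both cases $m^2\log H=O(n^2\log n)$, so $\sigma(m,H)=O(n)$. □

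**Theorem 6** *The following two quantities are both $n^{\Theta(n^2)}$:*

*(a) the least height that suffices to write every facet of $\mathrm{BQP}_n$ with integer coefficients;*

*(b) the least height that suffices to write some equivalent copy of every facet of $\mathrm{MIQ}_{n,0}$ with integer coefficients.*

*Proof* The upper bounds follow from Theorem 1(b) and Lemma 8.

For the lower bounds, put $H=\lfloor n^{cn^2}\rfloor$, with $c>0$ small and $n$ large. Theorems 2 and 3 then lift any valid two-variable quadratic with integer coefficients and height $H$ to a facet in at most $n$ variables. We may assume that there are exactly $n$. In the integer case, this follows from Theorem 1(b). In the binary case, regard the facet as a valid inequality for $\mathrm{BQP}_n$ and write it as a sum of facets. It lifts to at least one of the summands.

For (a), lift $x_1+Hx_2$. For (b), lift $\psi(x_1)+H\psi(x_2)$, and let $f$ be any equivalent copy of the facet with integer coefficients. It has chords $v,v'$ with $Q_f(v')=HQ_f(v)\ge H$. By Lemma 1, its height is at least $H/n^2$. □

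**Theorem 7** *Every $m$-dimensional lattice Delaunay polytope is affinely equivalent to a face of a perfect Delaunay polytope of dimension $O(m^2)$.*

*Proof* The case $m=1$ is trivial. Otherwise, write the polytope as $\operatorname{conv}Z(q_0)$, with $Q_{q_0}$ positive definite. By Lemma 8(a), we may assume that it lies in $[-m^3,m^3]^m$.

By Theorem 1 and Lemma 8, $q_0$ is a positive combination of $O(m^2)$ quadratics $\bar f_i\circ U_i$. Here $\bar f_i$ has integer coefficients and height $m^{O(m^2)}$, and its zeros have coordinates bounded by $m^3$. The integral affine map $U_i$ sends the spanning set $Z(q_0)$ into $Z(\bar f_i)$. By Cramer's rule, its entries are at most $m^{O(m)}$ in absolute value.

Hence $q=\sum_i\bar f_i\circ U_i$ has integer coefficients and height $m^{O(m^2)}$. It has the same zeros as $q_0$, and $Q_q$ is positive definite. Since $\sigma(m,m^{O(m^2)})=O(m^2)$, Theorem 3 gives the result. □

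## 8 Concluding remarks

For $\mathrm{MIQ}_{n,0}$ and $\mathrm{BQP}_n$, validity and rationality are the only conditions that the facets, taken over all $n$, impose on a fixed set of variables. The number of variables needed to realise a given inequality is, in the worst case, what a counting argument predicts. Any classification of these facets in all dimensions must therefore accommodate every rational valid inequality.

Several questions remain. For $\mathrm{MIQ}^+_{n,0}$, Theorem 4 leaves open the quadratic parts that are copositive but not strictly so, and we have not determined how many variables are needed. We also do not know whether $O(m^2)$ can be replaced by $O(m)$ in Theorem 7. Finally, Lemmas 3 and 5 each select an extreme ray without computing it. It would be interesting to know whether a facet with the optimal number of variables can be constructed in polynomial time.
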